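# Optimal learning with trimmed lotteries: heavy-tailed convex risk minimization in every geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient methods rest on the premise that learning from heavy-tailed data should be no harder than estimating the risk gradient at one fixed point. Known guarantees fall short of this: they pay for covering the parameter space, or they need a special geometry. We prove the premise for convex losses. A single procedure, whose only parameter is the confidence level, is minimax optimal up to absolute constants for every compact convex domain, every symmetric moment condition $\mathbf E\,\Phi(\text{gradient})\le1$, every sample size and every small failure probability. The optimal rate is explicit and equals the rate for linear losses. Under finite variance the procedure is sub-Gaussian in every norm, with a confidence term that depends only on directional second moments. It solves a zero-sum game of trimmed loss comparisons on random halves of the sample and averages the solutions. If one scale parameter is known, $3dn$ convex programs also attain the minimax rate.

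## 1 Introduction

A learner observes independent points $z_1,\dots,z_n$ and must choose $\hat w$ in a convex set $\mathcal W\subset\mathbb R^d$ so that the risk $R(w)=\mathbf E\,l(w;z)$ is nearly minimal with probability $1-\delta$. With heavy-tailed data, empirical risk minimization (ERM) depends badly on $\delta$. Holland and Ikeda [1] proposed running gradient descent with a robust estimate of the risk gradient. When each gradient coordinate has variance at most $V$, their estimate has error of order $\sqrt{dV\log(d/\delta)/n}$ at any fixed $w$.

The iterates depend on the sample, however, and their analysis replaces $\log(d/\delta)$ by $\log(d/\delta)+d\log n$ in order to cover $\mathcal W$. It also assumes accurate scale estimates. They close by asking how much prior knowledge matters, and what is gained by treating the gradient as a whole. Behind both questions lies a more basic one. Can a learner always match the accuracy of the best robust estimate of a single gradient, without knowing the scale or tails of the data, or the norm in which they are small? We show that it can, under any one moment condition.

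**Review of related work.** Mean estimation provides the benchmark. Lugosi and Mendelson [2] showed that in any norm a mean can be estimated with error bounded by a Rademacher average plus $\sigma\sqrt{\log(1/\delta)/n}$, where $\sigma^2$ is the largest directional variance. Three lines of work try to carry such guarantees over to learning.

The first estimates gradients robustly, and pays either for a covering [1] or for a fresh batch at each iteration [3].

The second makes one pass over the data with a clipped or otherwise stabilized mirror descent [4, 5, 6]. The sharpest result we know is due to Zhang et al. [7], who obtain optimal high-probability rates in Euclidean space for moments of order $p\in(1,2]$. Their method is given the moment parameters, and they leave adaptation open. These methods need less than ours in one respect: they use one subgradient per observation, and only the risk must be convex. On the other hand, their analyses rely on a uniformly convex potential, which restricts them to domains where online learning is possible [8].

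The third minimizes a robust risk estimate [9], or picks the winner of robust pairwise comparisons [10, 11, 12]. This requires uniform control of the losses, which can fail in convex problems [13, 14]. Even for bounded Lipschitz losses, the sample complexity of ERM has a term linear in $d$ [14, 15].

Several of our tools are borrowed:

- Averaging over subsamples is Breiman's bagging [16]. Its stability is studied in [17], and it has recently been used for adversarially robust classification [18, 19], with a leave-one-out analysis in [18].
- Treating the resampling variables as Rademacher signs is inspired by Ivanisvili, van Handel and Volberg [20].
- The passage from leave-one-out bounds to high probability through two martingales follows Aden-Ali et al. [21].
- Our analysis of trimming adapts the counting argument of [22, 12].
- Optimal mixed strategies of an antisymmetric comparison game are known in voting theory as maximal lotteries [23].

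**Our contributions.**

- A procedure with no parameter except the confidence level, and a dimension-free excess risk bound whose distributional conditions involve one fixed $w$ at a time (Theorem 5). It is sub-Gaussian in every norm under finite variance, and it also covers infinite variance (Corollary 6).
- The minimax excess risk, up to absolute constants, for every domain, symmetric moment condition, sample size and $\delta\le10^{-5}$. The same procedure attains all of these rates (Theorem 7).
- An account of prior knowledge. One scale parameter reduces the computation to polynomially many convex programs (Theorem 9), while the confidence level cannot be dispensed with (Proposition 10).

**Content overview.** Section 2 motivates and describes the procedure. Section 3 states the results, Section 4 applies them, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Trimmed lotteries

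### 2.1 Why lotteries?

Two different failures must be avoided.

The first is overfitting [13]. Let $\mathcal W$ be the Euclidean unit ball, let $z$ be a uniformly random subset of the coordinates, and let $l(w;z)=(\sum_{j\in z}w_j^2)^{1/2}$. If $d\ge2^n$, then with probability at least $1-1/e$ some coordinate $j$ appears in no observation. The point $e_j$ then has zero loss on every observation, so it is unbeaten in any comparison of sample losses, however robust. Yet its excess risk is $1/2$. This suggests averaging the solutions found on many subsamples.

The second is the influence of outliers. Let $l(w;z)=zw$ on $[-1,1]$, where $z=-n$ with probability $n^{-2}$ and $z=1$ otherwise. With probability about $1/n$ the sample contains an outlier. Half of all subsamples contain it, and their minimizer is the wrong endpoint. The average of the subsample minimizers thus fails with probability about $1/n$, whereas a sub-Gaussian bound allows only $e^{-cn}$.

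We therefore need robust comparisons inside each subsample. Trimmed comparisons are not transitive, so there may be no point that beats or ties every other point. There is always a *distribution* over points that does so on average, and this turns out to be all that the analysis needs.

### 2.2 Outline of proposed procedure

Fix an integer $k\ge1$. For confidence $1-\delta$, take $k=\lceil\log(3/\delta)\rceil$.

For $J\subseteq[n]=\{1,\dots,n\}$ and $u,v\in\mathcal W$, consider the numbers $l(u;z_i)-l(v;z_i)$ for $i\in J$. Delete the $10k$ largest and the $10k$ smallest, and let $Q_J(u,v)$ be the sum of the rest. If nothing remains, the sum is zero. Since $Q_J(u,v)=-Q_J(v,u)$, there is a probability measure $\nu_J$ on $\mathcal W$ with

$$\int Q_J(u,v)\,\nu_J(du)\le0\qquad\text{for all }v\in\mathcal W.\tag{1}$$

We call $\nu_J$ a *trimmed lottery*. With $I=\{t\in[n]:t>n/2\}$, the output is

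$$\hat w=\frac1{|I|}\sum_{t\in I}\ \frac1{2^{t-1}}\sum_{J\subseteq[t-1]}\int u\,\nu_J(du).\tag{2}$$

> **Algorithm 1** (averaged trimmed lotteries)
>
> **inputs:** $z_1,\dots,z_n$ and $k$
>
> **for** each $J\subseteq[n]$: form the comparisons $Q_J$, and find $\nu_J$ satisfying (1)
>
> **return:** the average $\hat w$ in (2)

In words, $\hat w$ is the expected winner on a random half of a random prefix of the data. The procedure uses no norm, scale estimate, step size or regularizer. Under finite second moments we will show that, with probability $1-\delta$,

$$R(\hat w)-R^*\le O\left(\frac{\tau L}{\sqrt n}+\sigma\sqrt{\frac{\log(3/\delta)}n}\right).$$

Here $L^2$ bounds the second moment of the gradient in any norm we choose, $\tau$ is the corresponding Rademacher type constant of $\mathcal W$, and $\sigma^2$ bounds the directional second moments.

## 3 Theoretical analysis

**Notation.** The data distribution is $\mu$, and $\mathbf E_\mu$ integrates over a fresh $z\sim\mu$. The excess risk is $\mathcal E(w)=R(w)-R^*$, where $R^*=\inf_{\mathcal W}R$. The variables $\epsilon_i$ are independent uniform signs. The support function and width of the domain are

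$$h(x)=\max_{w\in\mathcal W}\langle x,w\rangle,\qquad\|x\|_{\mathcal W}=h(x)+h(-x).$$

For $s>0$, let $\psi_s(x)=\max\{-s,\min\{x,s\}\}$ and $\rho_s(x)=\min\{x^2/s,|x|\}$. We write $S_t=(z_1,\dots,z_t)$, and $S_t^{-i}$ for $S_t$ with $z_i$ removed.

### 3.1 Sketch of the general argument

The argument has three steps.

(i) On its own subsample, a trimmed lottery does almost as well as the true minimizer in clipped loss differences. The clipping level appears only in the analysis.

(ii) This in-sample fact implies a leave-one-out bound. Clipped losses are not convex, so Jensen's inequality is unavailable. Instead we bound the $i$th loss from below by its tangent at the average computed without $z_i$. Clipping is monotone, so it preserves this bound. The tangents do not depend on the subsample, so contraction compares in-sample with out-of-sample performance at the cost of a Rademacher average of linear functions.

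(iii) A leave-one-out bound implies a high-probability risk bound, by the following lemma.

**Lemma 1 (From leave-one-out to risk).** *Let $Y(T,z)\in[-1,1]$ be a measurable function of a finite sequence $T$ and a point $z$, invariant under permutations of $T$. Put*

$$P_tY=\mathbf E_\mu Y(S_{t-1},z),\qquad\bar Y_t=\frac1t\sum_{i\le t}Y(S_t^{-i},z_i).$$

*With probability at least $1-2e^{-k}$,*

$$\sum_{t\in I}P_tY\le\sum_{t\in I}\bar Y_t+2\sum_{t\in I}P_t(Y^2)+4k.$$

### 3.2 Conditions and results

We assume the following throughout.

- **A1.** $\mathcal W\subset\mathbb R^d$ is compact and convex.
- **A2.** Each $l(\cdot;z)$ is convex and continuous on $\mathcal W$, with a subgradient $l'(w;z)$ at each $w\in\mathcal W$. Both $l$ and $l'$ are jointly measurable.
- **A3.** Each $l(w;\cdot)$ is integrable, and $R$ has a minimizer $w^*\in\mathcal W$.

**Definition 2.** Given $r>0$, put $s=nr/k$ and $b(w)=r+\mathcal E(w)/30$. We call $r$ *admissible* if there is a Borel function $\varphi:\mathbb R^d\to[0,\infty]$ such that

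$$\mathbf E\,h\Big(\sum_{i\le m}\epsilon_ig_i\Big)\le nr+\sum_{i\le m}\varphi(g_i)\qquad\text{for all }m\le n,\ g_1,\dots,g_m\in\mathbb R^d,\tag{3}$$

and, for all $w\in\mathcal W$ and $v\in\mathcal W-\mathcal W$,

$$\mathbf E_\mu\min\{\varphi(l'(w;z)),s\}\le b(w),\qquad\mathbf E_\mu\,\rho_s(\langle l'(w;z),v\rangle)\le b(w).\tag{4}$$

Condition (3) concerns only the geometry of $\mathcal W$. Condition (4) concerns the gradient at one fixed point at a time, and it allows the moments to grow with the excess risk.

Step (ii) is expressed in terms of the tangent gap

$$a(u;w,z)=l(w;z)+\langle l'(w;z),u-w\rangle-l(w^*;z).$$

**Lemma 3 (Risk control from in-sample control).** *Let $r$ be admissible. Let $\nu_J$ be obtained from $(z_i)_{i\in J}$ by any measurable rule that ignores their order, and define $\hat w$ by (2). Let $f(u;z)\ge-s$ be bounded and measurable, with*

$$f(u;z)\ge\psi_s(a(u;w,z))\qquad\text{whenever }\varphi(l'(w;z))\le s.\tag{5}$$

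*Put $\Gamma=\max_{J\subseteq[n]}\int\sum_{i\in J}f(u;z_i)\,\nu_J(du)$. With probability at least $1-2e^{-k}$,*

$$\mathcal E(\hat w)\le86r+8\Gamma/n.$$

The next lemma is step (i).

**Lemma 4 (Trimming finds the scale).** *Let $r$ be admissible, let the $\nu_J$ be trimmed lotteries, and let $f(u;z)=\psi_s(l(u;z)-l(w^*;z))$. Then (5) holds, and $\Gamma\le30nr$ with probability at least $1-e^{-k}$.*

**Theorem 5 (Excess risk bound).** *For every admissible $r$, the output of Algorithm 1 satisfies*

$$R(\hat w)-R^*\le326\,r$$

*with probability at least $1-3e^{-k}$.*

The algorithm does not know $r$, $s$ or $\varphi$, so these may be chosen with full knowledge of $\mu$.

**Under norm and directional moments.** Let $|\cdot|$ be any norm, and let $\tau$ satisfy

$$\mathbf E\,h\Big(\sum_{i\le m}\epsilon_ig_i\Big)\le\tau\Big(\sum_{i\le m}|g_i|^2\Big)^{1/2}\qquad\text{for all }m\le n,\ g_1,\dots,g_m.\tag{6}$$

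**Corollary 6 (Sub-Gaussian rates in every norm).** *Suppose the moment conditions in (a) or (b) hold for all $w\in\mathcal W$ and $v\in\mathcal W-\mathcal W$. Then Algorithm 1 satisfies the corresponding bound with probability at least $1-3e^{-k}$.*

*(a) If $p\in(1,2]$, $\mathbf E_\mu|l'(w;z)|^p\le L^p$ and $\mathbf E_\mu|\langle l'(w;z),v\rangle|^p\le\sigma^p$, then*

$$\mathcal E(\hat w)\le326\left(\frac{\tau L}{\sqrt k}+\sigma\right)\left(\frac kn\right)^{1-1/p}.$$

*(b) If $\mathbf E_\mu|l'(w;z)|^2\le L^2+A\,\mathcal E(w)$ and $\mathbf E_\mu\langle l'(w;z),v\rangle^2\le\sigma^2+A'\mathcal E(w)$, then*

$$\mathcal E(\hat w)\le326\left(\frac{\tau L}{\sqrt n}+\sigma\sqrt{\frac kn}+\frac{30(\tau^2A+kA')}n\right).$$

For $p=2$, the confidence level multiplies only the directional quantity $\sigma$, as in mean estimation [2]. For $p<2$, one may also enlarge $k$ to $\lceil\tau^2L^2/\sigma^2+\log(3/\delta)\rceil$ if this ratio is known. That gives the order of the Euclidean rate in [7], now in every norm.

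**Under a general moment condition.** Let $\Phi:\mathbb R^d\to[0,\infty]$ be any even Borel function with $\Phi(0)=0$. It need not be convex or finite. Consider all problems satisfying A1–A3 and

$$\mathbf E_\mu\Phi(l'(w;z))\le1\qquad\text{for all }w\in\mathcal W.\tag{7}$$

This covers moments of any order in any norm, Orlicz conditions, different tail exponents in different coordinates, and sparsity of the gradients.

Let $\mathcal M^{\rm cvx}$ be the infimum of those $\varepsilon$ for which some learner has $\mathbf P\{\mathcal E(\hat w)>\varepsilon\}\le\delta$ on every such problem. The learner may be randomized and may know $\Phi$. Define $\mathcal M^{\rm lin}$ in the same way for the linear loss $l(w;z)=\langle z,w\rangle$.

With $k=\lceil\log(3/\delta)\rceil$ and $p_g=\min\{1,1/\Phi(g)\}$, set

$$\mathfrak R=\sup\left\{\frac1n\,\mathbf E\,h\Big(\sum_{i\le n}\epsilon_ig_i\Big):\ \sum_{i\le n}\Phi(g_i)\le n\right\},\qquad\mathfrak D=\sup_g\ \|g\|_{\mathcal W}\min\left\{p_g,\sqrt{\frac{kp_g}n}\right\}.$$

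**Theorem 7 (Minimax rate).** *For all $\mathcal W$, $\Phi$, $n\ge1$ and $\delta\le10^{-5}$,*

$$\frac{\mathfrak R+\mathfrak D}{106}\le\mathcal M^{\rm lin}\le\mathcal M^{\rm cvx}\le1304\,(\mathfrak R+\mathfrak D).$$

*The upper bound holds for all $\delta\in(0,1)$. It is attained by Algorithm 1, which does not depend on $\Phi$.*

**Remark 8 (Learning costs one gradient estimate).** Suppose an estimate $\hat g$ of a mean $g$ satisfies $\|\hat g-g\|_{\mathcal W}\le\varepsilon$. A minimizer of $\langle\hat g,\cdot\rangle$ then has linear excess risk at most $\varepsilon$. So $\mathcal M^{\rm lin}$ is at most the minimax error of estimating one gradient under (7). By Theorem 7, Algorithm 1 matches this error up to an absolute constant on every convex problem in the class. There is no further cost for reusing the sample or for not knowing $\Phi$.

**With prior information.** When the scale $s$ is known, each game can be replaced by a convex program. Let $\gamma(x)=\inf\{t>0:x\in t(\mathcal W-\mathcal W)\}$, and define the Lipschitz envelope

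$$l_s(u;z)=\min_{v\in\mathcal W}\{l(v;z)+s\gamma(u-v)\}.$$

This classical device has also been used for heavy-tailed private optimization [24].

**Theorem 9 (A convex implementation).** *Let $k\le n$, and let $r$ be admissible with a function $\varphi$ that is infinite on $\{g:\|g\|_{\mathcal W}>s\}$. Repeat the following $3dn$ times independently: draw $t$ uniformly from $I$, draw a uniform subset $J\subseteq[t-1]$, and minimize $\sum_{i\in J}l_s(\cdot;z_i)$ over $\mathcal W$. The average $\tilde w$ of the minimizers satisfies $\mathcal E(\tilde w)\le95r$ with probability at least $1-3e^{-k}$.*

*Under (7), with $k=\lceil\log(3/\delta)\rceil$, every positive $r\ge4(\mathfrak R+\mathfrak D)$ qualifies.*

Finally, the one parameter of Algorithm 1 is necessary. The proof adapts the corresponding argument for mean estimation [25].

**Proposition 10 (The confidence level must be given).** *Let $C\ge1$, and let $l(w;z)=zw$ on $[-1,1]$. For all large $n$, no learner satisfies*

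$$\mathbf P\left\{\mathcal E(\hat w)>C\sqrt{\mathbf E_\mu z^2\,\log(1/\delta)/n}\right\}\le\delta$$

*for every $\mu$ and every $\delta\le1/e$ at once.*

## 4 Worked examples

**The setting of Holland and Ikeda.** Let $\mathcal W$ have Euclidean diameter $\Delta$, so that (6) holds with $\tau=\Delta/2$. Suppose the gradient covariance has trace at most $\Theta$ and operator norm at most $\Lambda$ throughout $\mathcal W$. Suppose also that $R$ is convex and $\lambda$-smooth on $\mathbb R^d$, with $R'(w)=\mathbf E_\mu l'(w;z)$ and $R'(w^*)=0$. Then $|R'(w)|_2^2\le2\lambda\mathcal E(w)$, and Corollary 6(b) gives

$$\mathcal E(\hat w)\le O\left(\Delta\sqrt{\frac{\Theta+\Lambda\log(3/\delta)}n}+\frac{\lambda\Delta^2\log(3/\delta)}n\right).$$

Under the coordinate-wise variance bound of [1], one may take $\Lambda\le\Theta\le dV$. The covering term $d^2V\log n$ is absent, and none of $\Theta,\Lambda,\lambda$ need be known.

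**A shape constraint.** Let $\mathcal W=\{0\le w_1\le\dots\le w_d\le1\}$, and measure gradients in $\ell_1$. Then $h(x)$ is the largest tail sum of $x$, the empty sum included. Write each $g_i$ as the mean of an independent random signed coordinate vector of length $|g_i|_1$. By Jensen's inequality, the left side of (6) is at most the expected maximal partial sum of the $\epsilon_i|g_i|_1$, taken in an independent order. Doob's inequality gives $\tau=2$. Under second moments the excess risk is therefore $O(L/\sqrt n+\sigma\sqrt{k/n})$ in every dimension.

The approaches reviewed in Section 1 do not give this bound. For $d\ge2^n$, bisection with random signs forces online regret $n/2$, so regret bounds give no decay with $n$. Tournament winners can overfit as in Section 2.1, with the loss $\max_{j\in z}(w_j-w_{j-1})$, where $w_0=0$.

**Infinite variance in an arbitrary norm.** Let $\Phi(g)=(|g|/L)^p$ with $1<p\le2$, and let $k\le n$. Let $B=\max_{|g|\le1}\|g\|_{\mathcal W}$, and let $\tau_p$ be the best constant in (6) with $(\sum|g_i|^p)^{1/p}$ on the right. By homogeneity, $\mathfrak R=L\tau_pn^{1/p-1}$. The supremum defining $\mathfrak D$ is attained at $p_g=k/n$. Hence, for $\delta\le10^{-5}$,

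$$\mathcal M^{\rm cvx}\asymp\frac{L\left(\tau_p+B\log^{1-1/p}(1/\delta)\right)}{n^{1-1/p}}.$$

Algorithm 1 attains this rate without knowing $p$, $L$ or the norm.

## 5 Concluding remarks

For convex losses under a moment condition, learning is no harder than estimating one gradient. This holds in every geometry, and the only prior information it requires is the desired confidence level.

Several limits remain. Algorithm 1 is not computationally efficient. The convex version is minimax on each class (7), but it needs a scale and does not in general retain the directional confidence term of Corollary 6. Our moment conditions are uncentered, and we have not treated fast rates under strong convexity. Finally, Theorem 7 concerns one moment condition at a time. When a separate bound is imposed in every coordinate or direction, Theorem 5 still applies, but we do not claim that it is minimax.

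## References

[1] M. J. Holland, K. Ikeda. Efficient learning with robust gradient descent. arXiv:1706.00182.

[2] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Relat. Fields*, 2019.

[3] A. Prasad, A. S. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485.

[4] A. Nazin, A. Nemirovsky, A. Tsybakov, A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control*, 2019.

[5] N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, M. A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.

[6] A. Das, D. Nagaraj, S. Pal, A. S. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.

[7] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

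[8] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[9] C. Brownlees, E. Joly, G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Ann. Statist.*, 2015.

[10] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.

[11] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.

[12] R. I. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[14] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

[15] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

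[16] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[17] J. A. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

[18] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[19] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[20] P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 2020.

[21] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[22] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

[23] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.

[24] A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

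[25] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[26] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[27] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[28] R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.

[29] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical appendix

### A.1 Preliminaries

Trimmed lotteries exist. The kernel $Q_J$ is continuous on the compact set $\mathcal W^2$, so the minimax theorem applies to mixed strategies. Any mixed strategy played against itself has payoff zero. The value of the game is therefore zero, which gives (1).

The set of solutions of (1) is nonempty and compact, and has a closed graph as a function of $Q_J\in C(\mathcal W^2)$. We fix any Borel selection. Then $\nu_J$ is measurable and ignores the order of the observations. In Theorem 9 we likewise fix a Borel selection of a minimizer as a function of the objective.

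We use the following standard facts.

**(F1) Contraction** [26, Lemma 26.9]. If the $f_i:\mathbb R\to\mathbb R$ are 1-Lipschitz, then

$$\mathbf E\sup_{u\in\mathcal W}\sum_i\epsilon_if_i(\langle g_i,u\rangle)\le\mathbf E\,h\Big(\sum_i\epsilon_ig_i\Big).$$

**(F2) Nonnegative empirical processes.** Let $N=\sup_u\sum_{i\le n}f(u;z_i)$ with $0\le f\le1$. Symmetrization gives

$$\mathbf EN\le n\sup_u\mathbf E_\mu f(u;z)+2\,\mathbf E\sup_u\sum_i\epsilon_if(u;z_i).$$

Since $N$ is self-bounding, $\mathbf Ee^N\le e^{(e-1)\mathbf EN}$ [27, Theorem 6.12].

**(F3) Khinchin–Kahane** [28]. For every seminorm, $\mathbf E\|\sum_i\epsilon_ig_i\|^2\le2(\mathbf E\|\sum_i\epsilon_ig_i\|)^2$.

**(F4) Testing** [29, Lemma 2.6]. For laws $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

We also use three inequalities that follow directly from the definitions:

$$(x-s)_+\le\rho_s(x),\qquad\psi_s(x)^2\le s\rho_s(x),\qquad|x|\le\rho_s(x)+\sqrt{s\rho_s(x)}.\tag{8}$$

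### A.2 Proofs

*Proof of Lemma 1.* Let $Y_t=Y(S_{t-1},z_t)$ and $V_t=Y_t/2-Y_t^2/4$.

Let $\mathcal G_t$ be generated by the unordered collection $z_1,\dots,z_t$ together with $z_{t+1},\dots,z_n$. Given $\mathcal G_t$, the point $z_t$ is a uniformly chosen member of that collection, so $\mathbf E[Y_t\mid\mathcal G_t]=\bar Y_t$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

$$\mathbf E[e^{V_t}\mid\mathcal G_t]\le1+\bar Y_t/2\le e^{\bar Y_t/2}.$$

The variable $\bar Y_t$ is $\mathcal G_t$-measurable, as are $V_{t'}$ and $\bar Y_{t'}$ for $t'>t$. Conditioning on $\mathcal G_t$ in increasing order of $t$ gives $\mathbf E\exp\sum_{t\in I}(V_t-\bar Y_t/2)\le1$. By Markov's inequality, with probability at least $1-e^{-k}$,

$$\sum_{t\in I}V_t\le\frac12\sum_{t\in I}\bar Y_t+k.$$

In the forward direction, $|V_t|\le\frac34|Y_t|\le1$, so $e^{-V_t}\le1-V_t+V_t^2\le1-Y_t/2+Y_t^2$. Hence

$$\mathbf E[e^{-V_t}\mid S_{t-1}]\le\exp\big(-P_tY/2+P_t(Y^2)\big).$$

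Conditioning in decreasing order of $t$ and applying Markov's inequality, with probability at least $1-e^{-k}$,

$$\sum_{t\in I}\big(P_tY/2-P_t(Y^2)\big)\le\sum_{t\in I}V_t+k.$$

Combining the two bounds proves the lemma. ∎

*Proof of Lemma 3.* For a finite sequence $T$, let $\pi_T$ be the uniform mixture of the lotteries of its $2^{|T|}$ subsequences, and let $w_T=\int u\,\pi_T(du)$. Then $\hat w$ is the average of $w_{S_{t-1}}$ over $t\in I$.

Given $T$ and $z$, put $g=l'(w_T;z)$. Call the pair *kept* if $\varphi(g)\le s$, and define

$$F_{T,z}(u)=\begin{cases}\psi_s(a(u;w_T,z))&\text{if kept,}\\-s&\text{otherwise,}\end{cases}\qquad c(T,z)=\begin{cases}\varphi(g)&\text{if kept,}\\0&\text{otherwise.}\end{cases}$$

By (5) and $f\ge-s$, we always have $F_{T,z}(u)\le f(u;z)$. Set

$$Y(T,z)=\int F_{T,z}\,d\pi_T-2c(T,z)\in[-3s,s].$$

*Step 1: the leave-one-out average.* Fix $t\in I$ and the values $z_1,\dots,z_t$. Write $F_i,c_i,g_i$ for the objects attached to the pair $(S_t^{-i},z_i)$. Draw a uniform subset $J\subseteq[t]$, and then draw $U\sim\nu_J$. Put $\epsilon_i=1$ if $i\notin J$, and $\epsilon_i=-1$ otherwise. These are independent uniform signs, and $F_i,c_i,g_i$ do not depend on them.

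Given $i\notin J$, the law of $U$ is $\pi_{S_t^{-i}}$. Also $\mathbf 1\{i\notin J\}=\mathbf 1\{i\in J\}+\epsilon_i$. Therefore

$$\sum_{i\le t}\int F_i\,d\pi_{S_t^{-i}}=2\,\mathbf E\sum_{i\notin J}F_i(U)=2\,\mathbf E\sum_{i\in J}F_i(U)+2\,\mathbf E\sum_{i\le t}\epsilon_iF_i(U).$$

The first expectation on the right is at most $\Gamma$. In the second, indices that are not kept contribute zero, because their $F_i$ is constant. For a kept index, $F_i(u)$ is a 1-Lipschitz function of $\langle g_i,u\rangle$. By (F1) and (3), the second expectation is at most $nr+\sum_ic_i$.

Taking $J=\emptyset$ shows that $\Gamma\ge0$. Since $t>n/2$, we obtain, for every sample,

$$\bar Y_t\le\frac{2\Gamma+2nr}t\le\frac{4\Gamma}n+4r.\tag{9}$$

*Step 2: moments at a fresh point.* Fix $T$. Write $w=w_T$, $g=l'(w;z)$, $a=a(u;w,z)$ and $\phi=\min\{\varphi(g),s\}$. Whether or not the pair is kept,

$$Y\ge\int\psi_s(a)\,d\pi_T-2\phi,\qquad Y^2\le2\int\psi_s(a)^2\,d\pi_T+8s\phi.\tag{10}$$

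The subgradient inequalities at $w$ and $w^*$ give $x_2+x_3\le a\le x_1$, where

$$x_1=\langle g,u-w^*\rangle,\qquad x_2=\langle l'(w^*;z),w-w^*\rangle,\qquad x_3=\langle g,u-w\rangle.$$

By (4) and $b(w^*)\le b(w)$, we have $\mathbf E_\mu\phi\le b(w)$ and $\mathbf E_\mu\rho_s(x_j)\le b(w)$ for each $j$ and each fixed $u$. By (8),

$$\psi_s(a)\ge a-(a-s)_+\ge a-\rho_s(x_1).$$

Since $\psi_s$ is monotone and $|\psi_s|$ is subadditive, (8) also gives

$$\psi_s(a)^2\le s\big(\rho_s(x_1)+2\rho_s(x_2)+2\rho_s(x_3)\big).$$

Because $w$ is the mean of $\pi_T$, we have $\int a\,d\pi_T=l(w;z)-l(w^*;z)$. Taking expectations in (10) now yields

$$\mathbf E_\mu Y\ge\mathcal E(w)-3b(w),\qquad\mathbf E_\mu Y^2\le18s\,b(w).\tag{11}$$

*Step 3: conclusion.* Let $\mathcal E_t=\mathcal E(w_{S_{t-1}})$ and $b_t=r+\mathcal E_t/30$. Apply Lemma 1 to $Y/(3s)$, and use (9), (11) and $sk=nr$. With probability at least $1-2e^{-k}$,

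$$\sum_{t\in I}(\mathcal E_t-3b_t)\le|I|\Big(\frac{4\Gamma}n+4r\Big)+12\sum_{t\in I}b_t+12nr.$$

Now $15b_t=15r+\mathcal E_t/2$ and $n\le2|I|$. Thus

$$\frac1{2|I|}\sum_{t\in I}\mathcal E_t\le\frac{4\Gamma}n+43r.$$

Convexity of $R$ completes the proof. ∎

*Proof of Lemma 4.* Convexity gives $a(u;w,z)\le l(u;z)-l(w^*;z)$, and $\psi_s$ is monotone, so (5) holds.

Let $g_i^*=l'(w^*;z_i)$ and $y_i(u)=\langle g_i^*,w^*-u\rangle$. Let $\theta(y)=\min\{(y-s)_+,s\}$, and define

$$N=\frac1s\sup_{u\in\mathcal W}\sum_{i\le n}\theta(y_i(u)).$$

By (8) and (4), $\mathbf E\,\theta(y_i(u))\le r$. To control the Rademacher average, bound each term with $\varphi(g_i^*)>s$ by $s$, and apply (F1) and (3) to the others. This gives

$$\mathbf E\sup_u\sum_i\epsilon_i\theta(y_i(u))\le nr+\sum_i\mathbf E\min\{\varphi(g_i^*),s\}\le2nr.$$

By (F2), $\mathbf EN\le5nr/s=5k$, and therefore

$$\mathbf P\{N\ge10k\}\le e^{5(e-1)k-10k}\le e^{-k}.$$

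Suppose $N<10k$. Fix $J$ and $u$, and put $x_i=l(u;z_i)-l(w^*;z_i)$, so that $x_i\ge-y_i(u)$. Any index with $x_i\le-2s$ has $\theta(y_i(u))=s$. There are fewer than $10k$ such indices, so trimming deletes them all. Every surviving index thus satisfies

$$\psi_s(x_i)\le x_i+(-x_i-s)_+\le x_i+\theta(y_i(u)).$$

At most $20k$ indices are deleted, and each has $\psi_s(x_i)\le s$. Hence

$$\sum_{i\in J}\psi_s(x_i)\le Q_J(u,w^*)+sN+20ks\le Q_J(u,w^*)+30nr.$$

Integrate against $\nu_J$ and apply (1). ∎

*Proof of Theorem 5.* By Lemmas 3 and 4, with probability at least $1-3e^{-k}$ we have $\mathcal E(\hat w)\le86r+240r$. ∎

*Proof of Corollary 6.* Take $\varphi(g)=\tau^2|g|^2/(4nr)$. Condition (3) follows from (6), since $\tau\sqrt x\le nr+\tau^2x/(4nr)$.

For (a), let $M=\tau L/\sqrt k+\sigma$ and $r=M(k/n)^{1-1/p}$. Then $M^ps^{1-p}=r$. Using $nr=sk$,

$$\min\{\varphi(g),s\}\le\varphi(g)^{p/2}s^{1-p/2}\le\big(\tau|g|/\sqrt k\big)^ps^{1-p},\qquad\rho_s(x)\le|x|^ps^{1-p}.$$

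Both expectations in (4) are therefore at most $r$.

For (b), let $r$ be the expression in parentheses. The two expectations in (4) are at most

$$\frac{\tau^2(L^2+A\mathcal E(w))}{4nr}\qquad\text{and}\qquad\frac{k(\sigma^2+A'\mathcal E(w))}{nr},$$

and each of these is at most $r+\mathcal E(w)/30$. In both cases Theorem 5 applies. ∎

*Proof of Theorem 7.* Clearly $\mathcal M^{\rm lin}\le\mathcal M^{\rm cvx}$.

*Step 1: $\mathcal M^{\rm lin}\ge\mathfrak D/6$.* Fix $g$ with $p=p_g>0$, and let $\beta=\frac13\min\{1,\sqrt{k/(np)}\}$. Let $\mu_\pm$ give mass $p(1\pm\beta)/2$ to $g$, mass $p(1\mp\beta)/2$ to $-g$, and the rest to $0$. Both laws satisfy (7). Their means are $\pm p\beta g$, so the two excess risks of any point sum to $p\beta\|g\|_{\mathcal W}$. Moreover

$$n\,\mathrm{KL}(\mu_+,\mu_-)\le np\beta\log\frac{1+\beta}{1-\beta}\le3np\beta^2\le\frac k3.$$

By (F4), under one of the two laws any learner has excess risk at least $p\beta\|g\|_{\mathcal W}/2$ with probability at least

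$$\tfrac14e^{-k/3}\ge\tfrac14\big(\delta/(3e)\big)^{1/3}>\delta.$$

Taking the supremum over $g$ proves the claim.

If $\mathfrak D=\infty$, the theorem follows. Otherwise $\|g\|_{\mathcal W}$ is bounded on $\{\Phi\le n\}$, so $\mathfrak R<\infty$. We assume this from now on.

*Step 2: a packing inequality.* We claim that if $m\le n$ and every $\Phi(g_i)\le n$, then

$$\mathbf E\,h\Big(\sum_{i\le m}\epsilon_ig_i\Big)\le n\mathfrak R+2\mathfrak R\sum_{i\le m}\Phi(g_i).\tag{12}$$

Start with each index in its own group, and merge two groups whenever their combined total of $\Phi$ is at most $n$. At the end, at most one group has total at most $n/2$. So there are at most $1+2\sum_i\Phi(g_i)/n$ groups. Each group, padded with zeros, has Rademacher average at most $n\mathfrak R$. Subadditivity of $h$ gives (12).

*Step 3: $\mathcal M^{\rm lin}\ge\mathfrak R/100$.* Assume $\mathfrak R>0$. Choose $g_1,\dots,g_n$ with $\sum_i\Phi(g_i)\le n$ and $\mathbf E\,h(\sum_i\epsilon_ig_i)\ge\frac45n\mathfrak R$. List each vector 50 times, as $g'_1,\dots,g'_{50n}$, and draw independent uniform signs $\eta_j$. Let $z=\eta_jg'_j$ with $j$ uniform. For every $\eta$ this law satisfies (7), and its mean is $\bar g=(50n)^{-1}\sum_j\eta_jg'_j$.

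A sum of 50 signs is symmetric, and by (F3) its mean absolute value is at least 5. Jensen's inequality, applied to these absolute values, gives

$$-\mathbf ER^*=\mathbf E\,h(-\bar g)\ge\frac5{50n}\,\mathbf E\,h\Big(\sum_i\epsilon_ig_i\Big)\ge\frac{4\mathfrak R}{50}.$$

Reveal to the learner the set $K$ of sampled indices and their signs. We have $|K|\le n$ and $\mathbf E\sum_{j\in K}\Phi(g'_j)\le n$. Given $K$, the remaining signs are independent of the output. By (12),

$$\mathbf E\langle\bar g,\hat w\rangle\ge-\frac1{50n}\,\mathbf E\,h\Big(-\sum_{j\in K}\eta_jg'_j\Big)\ge-\frac{3\mathfrak R}{50}.$$

Thus $\mathbf E\,\mathcal E(\hat w)\ge\mathfrak R/50$.

Next, $0\le\mathcal E(\hat w)\le\|\bar g\|_{\mathcal W}$. The vector $\bar g$ is an average of 50 copies of $n^{-1}\sum_i\epsilon_ig_i$, whose expected width is at most $2\mathfrak R$. By convexity and (F3), $\mathbf E\|\bar g\|_{\mathcal W}^2\le8\mathfrak R^2$. The Paley–Zygmund inequality now gives

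$$\mathbf P\{\mathcal E(\hat w)\ge\mathfrak R/100\}\ge\frac1{4\cdot2500\cdot8}>\delta.$$

The same bound holds for some fixed $\eta$. Together with Step 1, this proves the lower bound.

*Step 4: the upper bound.* Let $r$ be positive with $r\ge4(\mathfrak R+\mathfrak D)$, and let $s=nr/k$. Define

$$\varphi(g)=\begin{cases}2\mathfrak R\,\Phi(g)&\text{if }\Phi(g)\le n\text{ and }\|g\|_{\mathcal W}\le s,\\\infty&\text{otherwise.}\end{cases}$$

Condition (3) follows from (12).

Suppose $\Phi(g)<\infty$. By the definition of $\mathfrak D$, either $\|g\|_{\mathcal W}\le\mathfrak D/p_g$ or $\|g\|_{\mathcal W}^2/s\le\mathfrak D^2/(rp_g)$. In both cases

$$\rho_s(\|g\|_{\mathcal W})\le\mathfrak D/p_g\le\mathfrak D\,(1+\Phi(g)).$$

For $g=l'(w;z)$, condition (7) gives $\mathbf E_\mu\rho_s(\|g\|_{\mathcal W})\le2\mathfrak D$. Since $|\langle g,v\rangle|\le\|g\|_{\mathcal W}$, the second part of (4) follows. For the first part, note that $k\ge2$, so

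$$\mathbf E_\mu\min\{\varphi(g),s\}\le2\mathfrak R+s\,\mathbf P\{\Phi(g)>n\}+s\,\mathbf P\{\|g\|_{\mathcal W}>s\}\le2\mathfrak R+\frac rk+2\mathfrak D\le r.$$

Hence $r$ is admissible, and Theorem 5 gives the upper bound. If $\mathfrak R+\mathfrak D=0$, let $r$ decrease to zero. ∎

*Proof of Theorem 9.* The envelope is convex, satisfies $l_s\le l$, and varies by at most $s$ over $\mathcal W$. Thus $f(u;z)=l_s(u;z)-l_s(w^*;z)$ lies in $[-s,s]$.

Suppose $g=l'(w;z)$ has $\varphi(g)\le s$. Then $\|g\|_{\mathcal W}\le s$, so $\langle g,u-v\rangle\le s\gamma(u-v)$. For every $v\in\mathcal W$,

$$l(v;z)+s\gamma(u-v)\ge l(w;z)+\langle g,v-w\rangle+\langle g,u-v\rangle.$$

Minimizing over $v$ shows that $f(u;z)\ge a(u;w,z)$, which implies (5). Take $\nu_J$ to be the point mass at the minimizer for $J$. Then $\Gamma=0$, and Lemma 3 gives $\mathcal E(\hat w)\le86r$ with probability at least $1-2e^{-k}$.

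Given the data, $\tilde w$ is an average of $M=3dn$ independent points of $\mathcal W$ with mean $\hat w$. By John's theorem, the span of $\mathcal W-\mathcal W$ carries a Euclidean norm between $\gamma$ and $\sqrt d\,\gamma$. Hence $\mathbf E\,\gamma(\tilde w-\hat w)\le\sqrt{d/M}$. Changing one point changes $\gamma(\tilde w-\hat w)$ by at most $1/M$. By the bounded differences inequality, with probability at least $1-e^{-k}$,

$$\gamma(\tilde w-\hat w)\le\sqrt{d/M}+\sqrt{k/(2M)}\le\sqrt{k/n}.$$

On this event, $\tilde w-\hat w=\sqrt{k/n}\,v$ for some $v\in\mathcal W-\mathcal W$. Write $b=b(\tilde w)\ge r$. The subgradient inequality, (8) and (4) give

$$R(\tilde w)-R(\hat w)\le\sqrt{k/n}\ \mathbf E_\mu|\langle l'(\tilde w;z),v\rangle|\le\sqrt{k/n}\,\big(b+\sqrt{sb}\big)\le2b.$$

So $\mathcal E(\tilde w)\le88r+\mathcal E(\tilde w)/15$, which gives $\mathcal E(\tilde w)\le95r$. The last assertion of the theorem holds because the function $\varphi$ in Step 4 above has the required form. ∎

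*Proof of Proposition 10.* Suppose such a learner exists. Let $\mu_p$ give mass $p$ to $-n$ and mass $1-p$ to $1$.

For $p=n^{-2}$, the mean is at least $1/2$ and the second moment is at most 2. Taking $\log(1/\delta)=n/(9C^2)$ shows that $\hat w\ge0$ has probability at most $e^{-n/(9C^2)}$.

For $p=K/n$ with $K=8C^2$, the mean is at most $1-K$ and the second moment is at most $2Kn$. Since $C\sqrt{2K}<K-1$, taking $\delta=1/e$ shows that $\hat w\ge0$ has probability at least $1-1/e$. By Markov's inequality, with probability at least $1/3$ we have both $\hat w\ge0$ and at most $4K$ observations equal to $-n$.

On such samples, the likelihood ratio of the first law to the second is at least $(Kn)^{-4K}$. Hence $\frac13(Kn)^{-4K}\le e^{-n/(9C^2)}$, which is false for large $n$. ∎

### A.3 Computational methods

Restricted to a finite net of $\mathcal W$, condition (1) is a linear program, whose size is in general exponential in $d$. Each subproblem in Theorem 9 is instead the convex program

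$$\min_{u\in\mathcal W,\ (v_i)\in\mathcal W^J}\ \sum_{i\in J}\big(l(v_i;z_i)+s\gamma(u-v_i)\big),$$

which has at most $dn$ variables.

Neither problem needs an exact solution. Suppose (1), or this minimization, is solved within an additive error $\eta$ by a measurable rule that ignores the order of the data. Then the bound on $\Gamma$ increases by at most $\eta$, and the bound in Lemma 3 increases by at most $8\eta/n$.
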